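\documentclass[a4paper,12pt,conference,onecolumn]{IEEEtran}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm,eurosym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\users}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On Withholding-Proof Benefit Redistribution in Renewable Energy Communities with Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The manager of a renewable energy community can schedule only the generation, load and storage that the members choose to declare. This paper asks how stable against secession the redistribution of the benefit can be, if no member is to gain by declaring less than it has. Batteries have certified efficiencies and arbitrary energy and power limits. When each battery is charged from its owner's renewable surplus, an explicit rule is given that pays out at most the benefit, never rewards individual withholding, and grants every coalition at least $2/3$ of what it would earn alone. The constant is optimal among rules that pay proportional members proportionally, and among rules whose guarantee also covers partial secession. If batteries may be charged by other members, the optimal constant in these two classes is exactly $2/(K+3)$, where $K$ is the number of successive storage passages that the incentive repays within the horizon. For general convex assets, every coalition can be granted what it would earn alone at two thirds of the incentive. This also holds, in expectation, under uncertainty described by a scenario tree.
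\end{abstract}

\section{Introduction}
European energy policy relies on renewable energy communities (RECs) to bring households and small firms into the energy transition. In the Italian scheme, a REC is paid for its virtual self-consumption, which in each period is the smaller of its total load and its total renewable injection. Membership is voluntary, and the plants and batteries remain private property. The community must therefore be both operated well and made attractive to its members.

The first task is addressed by Zanvettor, Casini and Vicino \cite{ZCV}. In their model, a manager collects the members' profiles and controls their batteries, each of which is charged from its owner's surplus. For unlimited batteries they obtain the optimal schedule in closed form, and show that storage can pay only if the incentive exceeds a threshold $\alpha$. The profiles and batteries are taken as given. Whether a member wishes to hand them over depends on how the benefit is redistributed.

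Two families of redistribution rules prevail in the literature. The first selects an allocation in the core, so that no coalition gains by leaving. It includes the dual prices of Owen \cite{Owen} and the nucleolus, applied to prosumers with batteries in \cite{Han}. The second is based on marginal contributions, and its main representative is the Shapley value \cite{Shapley}, whose use in energy communities is reviewed in \cite{Cremers}. Rewards and prices that coordinate the flexibility of the members have recently been designed in \cite{Stegen,Jeon}.

The Shapley value never penalizes a member for contributing more, but it may leave a coalition with little more than half of its value (Section~\ref{sec:results}). Core allocations have the opposite defect. Manipulation by withholding endowments is studied in \cite{Postlewaite}, and Young \cite{Young} proved that no core selection is coalitionally monotone on general games with five or more players. These results do not say how much stability has to be given up. The closest quantitative result known to us is that of Kumabe and Yoshida \cite{KY}, who obtain a $(1/2-\eps)$-approximate core for matching games under Lipschitz continuity in place of monotonicity. The factor $2/3$ known for the core of matching games \cite{Vazirani} is an integrality gap, and is unrelated to the one found here.

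\subsection*{Contribution}
We consider the community of \cite{ZCV} with finite and heterogeneous batteries. Each member may withhold any part of its generation, load or storage, but cannot overstate them or misreport its efficiency. We construct a rule that stays within the budget, makes full declaration a dominant strategy, and gives every coalition at least $2/3$ of its stand-alone benefit. This holds for any number of members and periods. We prove that $2/3$ is the best constant among rules that pay proportional members proportionally, and among rules that also protect against partial secession. For rules in neither class, the best constant is not determined here.

The charging restriction adopted in \cite{ZCV} is what makes the constant independent of prices and efficiencies. Without it, the optimum in the same two classes is $2/(K+3)$, where $K$ is set by a sequence of incentive thresholds that starts at $\alpha$. A further result covers convex flexible assets and scenario uncertainty, with the factor $2/3$ applied to the incentive.

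The rule rescales the members by independent uniform factors and pays each of them a fixed fraction of its expected marginal contribution. Under the uniform distribution, this contribution equals the member's expected profit at the dual prices, so the rule belongs to both families above. The average itself is a known device. Applied to the multilinear extension of a game it gives the Banzhaf value \cite{OwenBanzhaf}, and a Banzhaf function for fuzzy games is studied in \cite{Tan}. To our knowledge, its use to reconcile the two requirements, the bound on its cost and its optimality are new.

\subsection*{Paper organization}
Section~\ref{sec:formulation} describes the community and the requirements on a rule. Section~\ref{sec:optimal} contains the rule, its optimality and its extensions. Two examples are worked out in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} lists what remains open.

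\subsection*{Notation}
The indicator vector of a set $\cC$ is $\one_\cC$, and $\one$ is the vector of ones. Vector inequalities are componentwise. The vector obtained from $z$ by setting its $u$-th entry to $y$ is $(y,z_{-u})$. Throughout, $Z$ is a random vector uniformly distributed on $[0,1]^n$.

\section{Problem Formulation}\label{sec:formulation}

Let $\users=\{1,\dots,n\}$, $n\ge2$, be the set of members and $\cT=\{0,\dots,T-1\}$ the set of periods. Energy is sold to the grid at price $c^s>0$, and each unit of community self-consumption earns the incentive $k>0$. The battery of member $u$ has a certified efficiency $\eta_u\in(0,\eta]$, where $\eta<1$. Member $u$ submits a \emph{declaration}
$$
\theta_u=\big(l_u(t),\,r_u(t),\,\overline e^c_u(t),\,\overline e^d_u(t),\,\overline s_u(t)\big)_{t\in\cT}\in\R_+^{5T}.
$$
Here $l_u$ and $r_u$ are the load and the renewable surplus that remain after the member has balanced its own demand, as in \cite{ZCV}. The other entries are the charging, discharging and capacity limits made available to the community. They vanish for a member without storage.

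\subsection{Community benefit}
For all $u\in\users$ and $t\in\cT$, the charged energy $e^c_u(t)$, the discharged energy $e^d_u(t)$, the stored energy $s_u(t)$ and the self-consumption $A(t)$ satisfy
\begin{align}
&s_u(t+1)=s_u(t)+\eta_ue^c_u(t)-\frac{1}{\eta_u}e^d_u(t),\qquad s_u(0)=s_u(T)=0,\label{eq:dyn}\\
&0\le e^c_u(t)\le\overline e^c_u(t),\quad 0\le e^d_u(t)\le\min\{\overline e^d_u(t),\eta_us_u(t)\},\quad s_u(t)\le\overline s_u(t),\label{eq:lim}\\
&0\le A(t)\le\min\Big\{\sum_{w\in\users}l_w(t),\ \sum_{w\in\users}\big(r_w(t)-e^c_w(t)+e^d_w(t)\big)\Big\}.\label{eq:A}
\end{align}
Under \emph{local charging}, which is the setting of \cite{ZCV}, we also require
\begin{equation}\label{eq:local}
e^c_u(t)\le r_u(t).
\end{equation}
Under \emph{shared charging}, \eqref{eq:local} is dropped. A battery may then absorb any energy that is injected within the community in the same period.

The manager solves the following linear program.
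\begin{problem}\label{pb:schedule}
\begin{align*}
V(\theta)=\max\ &\sum_{t\in\cT}\Big(kA(t)-c^s\sum_{u\in\users}\big(e^c_u(t)-e^d_u(t)\big)\Big)\\
\mathrm{s.t.}\ &\eqref{eq:dyn}-\eqref{eq:A},\ \text{and \eqref{eq:local} under local charging.}
\end{align*}
\end{problem}
The \emph{benefit} $V(\theta)$ is the amount by which the community lowers the total bill. Under local charging, a limit as large as the owner's total surplus is redundant. With such limits and equal efficiencies, Problem~\ref{pb:schedule} is the problem solved in \cite{ZCV}.

Delivering one unit of energy through $h$ successive batteries of efficiency $\eta$ causes losses worth
$$
\alpha_h=c^s\big(\eta^{-2h}-1\big).
$$
In particular, $\alpha=\alpha_1$ is the threshold of \cite{ZCV}. Let us define
\begin{equation}\label{eq:m}
K=\max\{h\in\cT\colon\alpha_h<k\},\qquad
m=\begin{cases}2&\text{under local charging,}\\ K+2&\text{under shared charging.}\end{cases}
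\end{equation}

For fixed declarations and $z\in\R^n_+$, let
$$
v(z)=V(z_1\theta_1,\dots,z_n\theta_n).
$$
Thus $v(\one)=V(\theta)$, and $v(\one_\cC)$ is the benefit that a coalition $\cC\subseteq\users$ would obtain as a separate REC.

\subsection{Redistribution rules}
Out of the incentive, the manager refunds the storage losses of each member $u$ and pays it a further share $\phi_u(\theta)\ge0$. The map $\phi$ is called a \emph{rule}. Undeclared energy is traded with the grid at the usual prices and earns no incentive, so $\phi_u$ is the whole gain of $u$ from membership. We consider the following properties.
\begin{itemize}
\item[(B)] \emph{Budget feasibility:} $\sum_u\phi_u(\theta)\le V(\theta)$.
\item[(W)] \emph{Withholding-proofness:} if $\theta'_u\le\theta_u$, then $\phi_u(\theta'_u,\theta_{-u})\le\phi_u(\theta)$.
\item[(P)] \emph{Proportionality:} if $\theta_w=c\,\theta_u$ with $c>0$ and $\eta_w=\eta_u$, then $\phi_w(\theta)=c\,\phi_u(\theta)$.
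\end{itemize}
We assume that a member cannot declare more than it has. Then (W) says that declaring everything is a dominant strategy. It also says that a larger battery never lowers its owner's share. Property (P) says that members who differ only in size receive the same amount per kWh.

A rule is \emph{$\gamma$-stable} if, for all declarations,
\begin{equation}\label{eq:stable}
\sum_{u\in\cC}\phi_u(\theta)\ge\gamma\,v(\one_\cC)\qquad\forall\,\cC\subseteq\users.
\end{equation}
A budget feasible rule is $1$-stable precisely when it selects a core allocation. A rule is \emph{strongly $\gamma$-stable} if, for all declarations,
\begin{equation}\label{eq:strong}
\sum_{u\in\users}x_u\phi_u(\theta)\ge\gamma\,v(x)\qquad\forall\,x\in[0,1]^n.
\end{equation}
Condition \eqref{eq:strong} implies \eqref{eq:stable}. It also covers partial secession in the sense of Aubin \cite{Aubin}, where each member moves a fraction $x_u$ of its assets to a new REC and gives up the same fraction of its share.

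\section{Optimal Benefit Redistribution}\label{sec:optimal}

We first show that exact stability is out of reach, even in the model of \cite{ZCV} and even if only a battery can be withheld.

\begin{proposition}\label{prop:core}
Assume local charging, $n=5$, $T\ge2$, $\eta_u=\eta$ for all $u$, and $k>\alpha$. There is a community in which every core allocation gives member 1 the share $k$ if it withholds its battery, and at most $\alpha$ if it declares it.
\end{proposition}
\begin{proof}
At time 1, members 1 and 2 have unit surplus, and members 3, 4 and 5 have unit load. Member 1 also has the surplus $2/\eta^2$ at time 0 and a battery with redundant limits. Let $y=z_3+z_4+z_5$. Without the battery $v(z)=k\min\{z_1+z_2,y\}$, whereas with it
\begin{equation}\label{eq:example}
v(z)=\alpha\min\{z_1+z_2,y\}+(k-\alpha)\min\{3z_1+z_2,y\}.
\end{equation}

Without the battery the benefit is $2k$, and it is unchanged if any one consumer leaves. So the consumers receive nothing in the core. Since a producer and a consumer can earn $k$ together, $\phi_1=\phi_2=k$.

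With the battery the benefit is $3k-\alpha$. The coalition $\{1,3,4,5\}$ can earn $3k-2\alpha$, whence $\phi_2\le\alpha$. The coalitions $\{2,j\}$ give $\phi_j\ge k-\phi_2$ for $j=3,4,5$. Therefore
$$
\phi_1\le3k-\alpha-\phi_2-3(k-\phi_2)=2\phi_2-\alpha\le\alpha.\qedhere
$$
\end{proof}

The main theorems rest on three lemmas.

\begin{lemma}\label{lem:basic}
The benefit $V$ is nonnegative and nondecreasing in $\theta$. The function $v$ is concave, positively homogeneous, nondecreasing and Lipschitz. If $\theta_w=c\,\theta_u$ and $\eta_w=\eta_u$ for some $w\ne u$, then $v$ depends on $z_u$ and $z_w$ only through $z_u+cz_w$.
\end{lemma}
\begin{proof}
The feasible set of Problem~\ref{pb:schedule} is compact and contains the origin. The declarations enter only the right-hand sides of upper bounds, linearly and with nonnegative coefficients, and all other constraints are homogeneous. By linear programming duality, $V$ is the minimum of finitely many linear functions of $\theta$ with nonnegative coefficients. This proves the first two statements.

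For the last one, feasible schedules of $u$ and $w$ add up to a feasible schedule of a single member declaring $(z_u+cz_w)\theta_u$. Conversely, any schedule of that member can be split in the ratio $z_u:cz_w$. Neither operation changes the community totals.
\end{proof}

The next lemma is the only place where the charging mode enters the analysis of the rule.

\begin{lemma}\label{lem:removal}
For every $z\in\R^n_+$,
\begin{equation}\label{eq:removal}
\sum_{u\in\users}\big(v(z)-v(0,z_{-u})\big)\le m\,v(z).
\end{equation}
\end{lemma}
\begin{proof}
Take an optimal solution for the declarations $z_u\theta_u$, and divide each $A(t)$ among the members so that none receives more than its load. We represent this solution as a flow in a network with one bus for each period and one node $(u,t)$ for each stored amount $s_u(t)$.

Under local charging, the surplus of $u$ at time $t$ supplies $e^c_u(t)$, and the remainder enters bus $t$. Under shared charging, all the surplus enters bus $t$, and the bus supplies $e^c_u(t)$. In both cases $e^c_u(t)$ reaches node $(u,t+1)$ multiplied by $\eta_u$. Node $(u,t)$ sends $e^d_u(t)/\eta_u$ to bus $t$, where it arrives multiplied by $\eta_u$. The rest of its content, which is nonnegative by \eqref{eq:lim}, passes to $(u,t+1)$. Bus $t$ delivers $A(t)$ to the loads and exports what is left, which is nonnegative by \eqref{eq:A}.

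The network is acyclic and the batteries start and end empty. Hence the flow is a finite sum of path flows, called \emph{routes}, each leading from a surplus to a load or to export. They are obtained by following arcs with positive flow, subtracting the largest possible path flow, and repeating. Apart from conservation, the constraints are upper bounds on the flow through arcs and nodes. So any subfamily of the routes is again a feasible solution, with the unused surplus sold at once.

The objective is additive over routes. A route that draws $y'$ and delivers $y\le y'$ contributes $ky-c^s(y'-y)$ if it ends at a load, and $-c^s(y'-y)\le0$ otherwise. Discard all routes whose contribution is not positive. By optimality, the remaining ones contribute exactly $v(z)$.

Say that a route \emph{involves} the owners of its surplus, of its batteries and of its load. Under local charging, a route can visit only the battery of the member at which it starts, so it involves at most two members. Under shared charging, a route with $h$ battery passages has $h\le T-1$ and $y'\ge\eta^{-2h}y$. Its contribution is at most $(k-\alpha_h)y$, so $h\le K$. In both cases every remaining route involves at most $m$ members.

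The routes that do not involve $u$ are feasible for $(0,z_{-u})$. Thus $v(z)-v(0,z_{-u})$ is at most the contribution of the routes involving $u$. Summing over $u$ gives \eqref{eq:removal}.
\end{proof}

For a continuous function $f\colon\R^n_+\to\R_+$, let us define
\begin{equation}\label{eq:chi}
\chi_u(f)=\E\big[f(1,Z_{-u})-f(0,Z_{-u})\big].
\end{equation}
This is the expected contribution of the whole of member $u$ to a random rescaling of the other members.

\begin{lemma}\label{lem:average}
Let $f$ be concave, positively homogeneous and Lipschitz. Then
\begin{align}
\chi_u(f)&=\E\big[\partial_uf(Z)\big],\label{eq:grad}\\
\sum_{u\in\users}x_u\chi_u(f)&\ge f(x)\qquad\forall x\in\R^n_+,\label{eq:cover}\\
\sum_{u\in\users}\chi_u(f)&=\E\Big[f(Z)+\sum_{u\in\users}\big(f(Z)-f(0,Z_{-u})\big)\Big].\label{eq:total}
\end{align}
\end{lemma}
\begin{proof}
Fix $z_{-u}$ and let $g(y)=f(y,z_{-u})-f(0,z_{-u})$. Both $g(y)$ and $yg(y)$ are absolutely continuous on $[0,1]$ and vanish at $0$. Hence
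\begin{equation}\label{eq:two}
g(1)=\int_0^1g'(y)\,dy,\qquad g(1)=\int_0^1\big(yg'(y)+g(y)\big)\,dy.
\end{equation}
Averaging the first identity over $z_{-u}$ gives \eqref{eq:grad}.

The function $f$ is differentiable almost everywhere in the cube. Concavity and homogeneity imply $f(z+\eps x)\ge f(z)+\eps f(x)$ for $x\ge0$ and $\eps>0$, with equality for $x=z$. So, at every point of differentiability,
\begin{equation}\label{eq:euler}
\sum_ux_u\,\partial_uf(z)\ge f(x),\qquad\sum_uz_u\,\partial_uf(z)=f(z).
\end{equation}
The inequality in \eqref{eq:euler}, together with \eqref{eq:grad}, gives \eqref{eq:cover}.

Finally, averaging the second identity in \eqref{eq:two} yields
$$
\chi_u(f)=\E\big[Z_u\,\partial_uf(Z)+f(Z)-f(0,Z_{-u})\big].
$$
Summing over $u$ and using the equality in \eqref{eq:euler}, one obtains \eqref{eq:total}.
\end{proof}

\begin{theorem}\label{th:rule}
Let $m$ be as in \eqref{eq:m}. The rule
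\begin{equation}\label{eq:rule}
\phi^*_u(\theta)=\frac{2}{m+1}\,\E\big[v(1,Z_{-u})-v(0,Z_{-u})\big]
\end{equation}
satisfies {\rm(B)}, {\rm(W)} and {\rm(P)}, and is strongly $\frac{2}{m+1}$-stable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, the shares are nonnegative and Lemma~\ref{lem:average} applies to $f=v$. Strong stability is then \eqref{eq:cover}.

For each value of $Z_{-u}$, the term $v(1,Z_{-u})$ is nondecreasing in $\theta_u$, while $v(0,Z_{-u})$ does not depend on $\theta_u$. This proves (W).

If $\theta_w=c\,\theta_u$ and $\eta_w=\eta_u$, Lemma~\ref{lem:basic} gives $\partial_wv=c\,\partial_uv$ almost everywhere. So (P) follows from \eqref{eq:grad}.

By \eqref{eq:total}, Lemma~\ref{lem:removal}, Jensen's inequality and homogeneity,
$$
\sum_{u\in\users}\chi_u(v)\le(m+1)\,\E[v(Z)]\le(m+1)\,v\big(\tfrac12\one\big)=\frac{m+1}{2}\,V(\theta),
$$
which is (B).
\end{proof}

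\begin{remark}
Under local charging the rule is an internal tariff. Let injection be paid $\lambda(t)\in[0,k]$ per kWh and load be paid $k-\lambda(t)$. Let $\pi_u(\lambda)$ be the largest profit that $u$ can make at these rates, net of its storage losses. The minimax theorem gives $v(z)=\min_\lambda\sum_uz_u\pi_u(\lambda)$. Hence $\partial_uv(z)=\pi_u(\lambda)$ for any minimizer $\lambda$, wherever $v$ is differentiable. By \eqref{eq:grad}, each member receives two thirds of its expected profit at the clearing prices of one and the same random community. The rescaling is used only for accounting: the batteries follow the optimal schedule of Problem~\ref{pb:schedule}.
\end{remark}

\begin{theorem}\label{th:converse}
Let $\eta_u=\eta$ for all $u$, and let $\phi$ satisfy {\rm(B)} and {\rm(W)}. Suppose that either
\begin{itemize}
\item[(i)] $n\ge m$ and $\phi$ is strongly $\gamma$-stable, or
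\item[(ii)] $n\ge2m$ and $\phi$ is $\gamma$-stable and satisfies {\rm(P)}.
\end{itemize}
Then $\gamma\le\frac{2}{m+1}$.
\end{theorem}
\begin{proof}
Let $h=m-2$ and $\mu=k-\alpha_h>0$. We define $m$ declarations $\omega_1,\dots,\omega_m$, in which all entries not mentioned are zero. The first has surplus $\eta^{-2h}$ at time 0, and the last has unit load at time $h$. For $j=1,\dots,h$, the declaration $\omega_{j+1}$ is a battery with
$$
\overline e^c(j-1)=\eta^{-2(h-j+1)},\qquad\overline e^d(j)=\overline s(j)=\eta^{-2h}.
$$
Under local charging $h=0$, and there is no battery.

Suppose that member $j$ declares $a_j\omega_j$, for $j=1,\dots,m$. Energy can reach the load only by crossing the $h$ batteries in turn. To deliver an amount $y$, the $j$-th battery must be charged by at least $\eta^{-2(h-j+1)}y$. This is possible exactly when $y\le\min_ja_j$, and the least cost of the losses is
$$
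c^s(1-\eta^2)\sum_{j=1}^h\eta^{-2(h-j+1)}y=\alpha_hy.
$$
So the benefit is $\mu\min_ja_j$. By Lemma~\ref{lem:basic}, the same formula holds if $a_j\omega_j$ is divided proportionally between two members.

Fix $M>1$. In case (i) set $\eps=0$. In case (ii) fix $\eps>0$ and let member $m+j$ declare $\eps\omega_j$, for $j=1,\dots,m$. All further members declare zero. For a nonempty set $J\subseteq\{1,\dots,m\}$, let $\theta^J$ be the community with $a_j=1$ for $j\in J$ and $a_j=M$ for $j\notin J$. Its benefit is $\mu(1+\eps)$. We claim that
\begin{equation}\label{eq:claim}
\sum_{j=1}^m\frac{\phi_j(\theta^J)}{a_j}\ge\gamma\mu.
\end{equation}
In case (i) this is \eqref{eq:strong} with $x_j=1/a_j$ for $j\le m$ and $x_j=0$ otherwise. In case (ii), member $m+j$ receives $\eps\phi_j(\theta^J)/a_j$ by (P). The coalition $\{m+1,\dots,2m\}$ can earn $\mu\eps$, so \eqref{eq:claim} follows from \eqref{eq:stable}.

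By \eqref{eq:claim} and (B),
\begin{equation}\label{eq:b}
\sum_{j\in J}\phi_j(\theta^J)\ge b,\qquad\text{where } b=\mu\Big(\gamma-\frac{1+\eps}{M}\Big).
\end{equation}
In the community $\theta^{\{i\}}$, a member $j\ne i$ with $j\le m$ can produce $\theta^{\{i,j\}}$ by withholding. Hence (B) and (W) give
$$
\mu(1+\eps)\ge\sum_{j=1}^m\phi_j(\theta^{\{i\}})\ge\phi_i(\theta^{\{i\}})+\sum_{j\le m,\ j\ne i}\phi_j(\theta^{\{i,j\}}).
$$
Summing over $i=1,\dots,m$, the right-hand side contains the left-hand side of \eqref{eq:b} once for every singleton $J$ and once for every pair $J$. Therefore
$$
m\mu(1+\eps)\ge\Big(m+\frac{m(m-1)}{2}\Big)b=\frac{m(m+1)}{2}\,b.
$$
Letting $M\to\infty$, and $\eps\to0$ in case (ii), completes the proof.
\end{proof}

Together, the two theorems give the optimal constant.

\begin{corollary}\label{cor:value}
Let $n\ge2m$ and $\eta_u=\eta$ for all $u$. The largest $\gamma$ for which there is a $\gamma$-stable rule satisfying {\rm(B)}, {\rm(W)} and {\rm(P)} is
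$$
\gamma^*=\frac23\ \text{ under local charging},\qquad\gamma^*=\frac{2}{K+3}\ \text{ under shared charging}.
$$
The same values are optimal for strongly stable rules satisfying {\rm(B)} and {\rm(W)}.
\end{corollary}

\begin{remark}
The constant $2/(m+1)$ is optimal in the same sense for the linear production games of \cite{Owen} in which every activity consumes at most $m$ different resources. To obtain \eqref{eq:removal}, take an optimal plan that uses only profitable activities, and let $\sigma_{uj}$ be the fraction of resource $j$ owned by $u$. When $u$ leaves, scale each activity by $\max\{0,1-\sum_j\sigma_{uj}\}$, the sum being over the resources it consumes. The new plan is feasible, and the fractions lost by an activity add up over $u$ to at most $m$. The proof of Theorem~\ref{th:converse} applies to a single activity that needs one unit of each of $m$ resources.
\end{remark}

The rule $\phi^*$ may leave part of the benefit in a common fund. If everything must be paid out, one can use the device of Faltings \cite{Faltings}, in which a randomly excluded member receives the remainder. Property (P) is no longer guaranteed, but the loss of stability vanishes as the community grows.

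\begin{corollary}\label{cor:balance}
For $n>m$, there is a rule that satisfies {\rm(W)}, pays out exactly $V(\theta)$, and is strongly $\frac{2}{m+1}\big(1-\frac mn\big)$-stable.
\end{corollary}
\begin{proof}
For $w\in\users$, let $\phi^w$ give each $u\ne w$ the share $\phi^*_u(0,\theta_{-w})$, and give $w$ the rest of $V(\theta)$. The rest is nonnegative by (B) and the monotonicity of $V$. It is nondecreasing in $\theta_w$, since the other shares do not depend on $\theta_w$. So each $\phi^w$ satisfies (W), and so does their average $\phi$. By Theorem~\ref{th:rule} and Lemma~\ref{lem:removal},
$$
\sum_ux_u\phi_u\ge\frac{2}{m+1}\cdot\frac1n\sum_{w\in\users}v(0,x_{-w})\ge\frac{2}{m+1}\Big(1-\frac mn\Big)v(x).\qedhere
$$
\end{proof}

The expectation in \eqref{eq:rule} can be replaced by polynomially many samples without any loss in (W).

\begin{proposition}\label{prop:sample}
Assume local charging. Given $\eps,\beta\in(0,1)$, let $\delta=\eps/(4n)$ and $N=\lceil\ln(2n/\beta)/(2\delta^2)\rceil$. Let $\widehat\chi_u$ be the mean of $v(1,Z_{-u})-v(0,Z_{-u})$ over $N$ independent samples of $Z$, and set
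$$
\widehat\phi_u=\frac{2}{3(1+\eps)}\big(\widehat\chi_u+\delta b_u\big),\qquad b_u=\sum_{w\ne u}v(\one_{\{u,w\}}).
$$
Then {\rm(W)} holds for every outcome of the sampling. For any declarations fixed before the sampling, with probability at least $1-\beta$ the shares satisfy {\rm(B)}, and \eqref{eq:strong} with $\gamma=\frac{2}{3(1+\eps)}$.
\end{proposition}
\begin{proof}
Both $\widehat\chi_u$ and $b_u$ are nondecreasing in $\theta_u$, which gives (W).

Apply the proof of Lemma~\ref{lem:removal} at $(1,Z_{-u})$, and group the routes involving $u$ by the other member $w$ that they involve. Routes involving only $u$ may be put in any one group. Each group is feasible for the coalition $\{u,w\}$, so every sample lies in $[0,b_u]$. By Hoeffding's inequality, with probability at least $1-2ne^{-2N\delta^2}\ge1-\beta$,
$$
\chi_u(v)\le\widehat\chi_u+\delta b_u\le\chi_u(v)+2\delta b_u\qquad\forall u\in\users.
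$$
The left inequality and \eqref{eq:cover} give stability. Since $v$ is concave and homogeneous, it is superadditive, and $\sum_ub_u\le2(n-1)V(\theta)$. So the right-hand sides add up to at most $(\frac32+\eps)V(\theta)$, which gives (B).
\end{proof}

Each sample requires $2n$ solutions of Problem~\ref{pb:schedule}. In the setting of \cite{ZCV}, they are given by the explicit formulas of that paper.

Let us finally turn to flexible loads, electric vehicles and uncertainty, which are indicated in \cite{ZCV} as directions for research. The value of a plan may now depend on many members at once, and the route decomposition is no longer available. Let $\cN$ be a finite nonempty set of slots with weights $p_\nu>0$. The slots may be the periods, with unit weights, or the nodes of a scenario tree, with their probabilities. In the latter case plans are nonanticipative, and all costs, shares and budgets are expected values.

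A \emph{plan} of member $u$ is a triple $(g_u,l_u,c_u)\in\R_+^{\cN}\times\R_+^{\cN}\times\R_+$. It specifies the injection and the load offered for sharing, and the resulting extra cost, which is verifiable and refunded. Member $u$ declares a compact convex set $X_u$ of plans that contains the origin. To withhold is to declare a subset of the same kind. For an incentive $\kappa$, let
$$
v_\kappa(z)=\max_{(g_u,l_u,c_u)\in X_u,\ u\in\users}\ \kappa\sum_{\nu\in\cN}p_\nu\min\Big\{\sum_uz_ug_u(\nu),\sum_uz_ul_u(\nu)\Big\}-\sum_uz_uc_u.
$$
The budget in (B) is $v_k(\one)$.

\begin{theorem}\label{th:convex}
In this convex model, the rule $\phi_u=\chi_u(v_{2k/3})$ satisfies {\rm(B)} and {\rm(W)}, and
\begin{equation}\label{eq:discount}
\sum_{u\in\users}x_u\phi_u\ge v_{2k/3}(x)\qquad\forall x\in[0,1]^n.
\end{equation}
No rule satisfying {\rm(B)} and {\rm(W)} guarantees \eqref{eq:discount} with $2/3$ replaced by a larger constant.
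\end{theorem}
\begin{proof}
The function $v_\kappa$ is the maximum of a concave homogeneous objective over the scaled plans $y_u\in z_uX_u$, and the admissible pairs $(z,y)$ form a convex cone. So $v_\kappa$ is concave and positively homogeneous. It is nonnegative and nondecreasing because each $X_u$ is convex and contains the origin, and Lipschitz because each $X_u$ is bounded. Thus Lemma~\ref{lem:average} applies, and \eqref{eq:discount} is \eqref{eq:cover}. Property (W) follows as in Theorem~\ref{th:rule}.

To prove (B), let $\kappa=2k/3$, fix $z$ and take optimal plans. Write $v_\kappa(z)=\kappa Q-C$, where $Q$ is the weighted self-consumption and $C=\sum_uz_uc_u$. Suppose that $u$ leaves and the others keep their plans. The cost $z_uc_u$ is saved. In a slot with total injection $G>0$ and total load $L>0$, the self-consumption falls by at most the fraction
$$
\frac{z_ug_u(\nu)}{G}+\frac{z_ul_u(\nu)}{L},
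$$
and these fractions add up over $u$ to 2. The other slots have no self-consumption. Hence
$$
v_\kappa(z)+\sum_u\big(v_\kappa(z)-v_\kappa(0,z_{-u})\big)\le(\kappa Q-C)+(2\kappa Q-C)=2(kQ-C)\le2v_k(z).
$$
By \eqref{eq:total} and Jensen's inequality, $\sum_u\phi_u\le2\,\E[v_k(Z)]\le v_k(\one)$.

For the last statement, let member 1 offer any injection up to $a_1$ and member 2 any load up to $a_2$, in one slot $\nu$ and at no cost, and let the others offer nothing. Then $v_{\gamma k}(z)=\gamma v_k(z)=\gamma kp_\nu\min\{a_1z_1,a_2z_2\}$. The proof of Theorem~\ref{th:converse}(i), with $m=2$ and $\mu=kp_\nu$, gives $\gamma\le2/3$.
\end{proof}

\section{Numerical Results}\label{sec:results}
Two examples compare $\phi^*$ with the core and with the Shapley value under local charging. All figures come from closed-form expressions. We use the parameters of \cite{ZCV}, namely $c^s=0.18$~\euro/kWh, $k=0.12$~\euro/kWh and $\eta=0.9$. The thresholds are $\alpha_1=0.042$, $\alpha_2=0.094$ and $\alpha_3=0.159$~\euro/kWh, so that $K=2$ whenever $T\ge3$. At these prices shared charging, while it may raise the benefit, would lower the constant of Corollary~\ref{cor:value} from $2/3$ to $2/5$.

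\subsection{A battery penalized by the core}
Consider the community of Proposition~\ref{prop:core}, with 100~kWh as the unit of energy, and let $Y=Z_3+Z_4+Z_5$. The distribution of a sum of uniform variables gives
$$
P_1=\Pr(Z_1+Z_2<Y)=\frac{31}{40},\qquad P_2=\Pr(3Z_1+Z_2<Y)=\frac{121}{360}.
$$
By \eqref{eq:example} and \eqref{eq:grad}, member 1 receives $\frac23kP_1$ without its battery and $\frac23\big(\alpha P_1+3(k-\alpha)P_2\big)$ with it. The shares are listed in Table~\ref{tab:shares}. The battery adds 7.78~\euro\ to the benefit, yet under any core allocation its owner loses at least as much by declaring it. Under $\phi^*$ the owner gains 1.21~\euro, and about a quarter of the benefit is left in the common fund.

\begin{table}[h]
\centering
\caption{Shares of the benefit in euros}\label{tab:shares}
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Battery withheld}&\multicolumn{2}{c|}{Battery declared}\\ \cline{2-5}
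&Core&$\phi^*$&Core&$\phi^*$\\ \hline
Member 1&12.00&6.20&$\le4.22$&7.41\\ \hline
Member 2&12.00&6.20&$\le4.22$&3.92\\ \hline
Each consumer&0&1.80&$\ge7.78$&4.08\\ \hline
Total&24.00&17.80&31.78&23.56\\ \hline
\end{tabular}
\end{table}

\subsection{One large and many small members}
Consider a single period with one large producer of unit surplus, $N$ equal consumers of total load 1, and $N$ equal small producers of total surplus $q\in(0,1)$. The coalition formed by the large producer and the consumers can earn $k$.

The Shapley value is the expected marginal contribution when the members arrive at independent uniform times in $[0,1]$. Let $N\to\infty$. By the law of large numbers, the large producer arriving at time $s$ finds an unserved load $(1-q)s$, so its share tends to $k(1-q)/2$. A consumer contributes only if the large producer has already arrived, so the total share of the consumers tends to $k/2$. In the limit, the coalition receives the fraction $1-q/2$ of its value. This is $0.55$ for $q=0.9$, and tends to $1/2$ as $q\to1$. Hence the Shapley value cannot guarantee any constant above $1/2$ for all community sizes, whereas $\phi^*$ gives every coalition at least $2/3$ of its value for all $N$ and $q$.

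\section{Conclusions}\label{sec:conclusion}
This work has quantified the stability that a REC can retain while inducing its members to declare all their assets. With locally charged batteries of certified efficiency, averaging marginal contributions over uniform rescalings of the members guarantees every coalition two thirds of its value. No budget feasible and withholding-proof rule that is proportional, or whose guarantee covers partial secession, does better. Under shared charging the corresponding constant is $2/(K+3)$.

Three questions are left open. First, if a rule may pay different rates to members of different size and need only resist ordinary coalitions, our results for local charging show that $2/3$ is attainable and $1$ is not, but do not identify the optimum. Second, the same gap remains when batteries are the only assets that can be withheld, because Theorem~\ref{th:converse} uses the withholding of generation and load. Third, property (W) concerns single members, and joint withholding by several members has not been studied.

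\end{document}
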